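\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\bW}{\mathbb W}
\newcommand{\Rbar}{\overline{\mathbb R}_+^2}
\newcommand{\wto}{\rightsquigarrow}
\newcommand{\cwto}{\overset{\mathbf P}{\underset{\xi}{\rightsquigarrow}}}

\begin{document}

\title[A Short Proof of the Limit Theorems for Checkerboard Tail Copulas]{A Short Proof of Weak Convergence and Bootstrap Validity for Checkerboard Tail Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short, self-contained proof is given of the theorem of Choudhury, Das and Ghosh on the Gaussian limit of the empirical checkerboard tail copula process under unknown margins. The proof rests on two inequalities. The first is deterministic and removes the ranks and the checkerboard interpolation in one step. The second is a fourth moment bound on a strip, obtained by applying L\'evy's inequality twice. No limit theorem for empirical, quantile or copula processes is quoted, and neither the functional delta method nor an almost sure representation is used. The same two inequalities establish the validity of the multiplier bootstrap and the corresponding results for the whole copula. All results are obtained under the original hypotheses, for both tails, and include tail independence.
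\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Copulas describe the dependence between random variables without reference to their margins. By the theorem of \citet{Sklar1959}, a bivariate distribution function with continuous margins $F$ and $G$ has the form $C(F(x),G(y))$ for exactly one copula $C$. Joint extremes are governed by the behavior of $C$ near the corners $(0,0)$ and $(1,1)$, which is recorded by the lower and upper tail copulas $\Lambda_L$ and $\Lambda_U$.

The limit theory for rank-based estimators of tail dependence goes back to \citet{Huang1992} and was developed for tail copulas by \citet{SS2006}. Realistic smoothness conditions are due to \citet{EKS2012} and \citet{BD2013}, and the latter paper also justifies the multiplier bootstrap. \citet{KST2018} studied beta smoothing, and \citet{BCEV2026} recently obtained finite-sample linearizations under stronger smoothness assumptions.

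\citet{CDG2026} smooth the empirical copula by bilinear interpolation on an $m\times m$ grid and estimate the tail copulas from a fraction $k/n$ of the sample. Their central result, Theorem~3.4 of that paper, states that the resulting processes have the usual Gaussian limits when $n/\sqrt k=o(m)$. Their Theorem~4.2 is its bootstrap counterpart. Both proofs compare the smoothed estimator with the unsmoothed one and then quote Theorems~2.2 and~3.4 of \citet{BD2013}. Most of the work lies in those theorems, which rely on functional central limit theorems for known margins, on Hadamard differentiability of a map involving generalized inverses, and on the functional delta method.

The most direct earlier arguments known to us are those of \citet[Theorem~4.6]{EKS2012} for the tail and \citet[Proposition~3.1]{Segers2012} for the whole copula. They concern unsmoothed estimators and start from a quoted functional central limit theorem for known margins. They next need the asymptotics of the marginal quantile processes, obtained from a Skorohod construction and the lemma of \citet{Vervaat1972} in the first case, and from the Bahadur--Kiefer theorem in the second. Finally they apply the mean value theorem and control the increments of the partial derivatives, which need not be continuous at the boundary.

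We keep the basic decomposition and the mean value step of these two papers, and shorten the rest as follows.
\begin{enumerate}[label=(\Alph*)]
\item We use only one property of the estimator: up to a small error, it is an average of empirical masses of rectangles whose marginal masses are nearly correct. This property covers ranks, interpolation, bootstrap weights and both tails. Neither a limit theorem for quantiles nor a comparison of smoothed and unsmoothed estimators is then needed.
\item We evaluate the whole linearized process at the point supplied by the mean value theorem. Increments of the partial derivatives never appear, so the supremum need not be split into an interior and a boundary part. The outcome is one deterministic inequality (Lemma~\ref{lem:path}).
\item A single fourth moment bound gives tightness for both the sample process and the multiplier process, without chaining or entropy (Lemma~\ref{lem:clt}).
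\end{enumerate}

Several further ingredients are borrowed. Smoothed estimators are treated as averages in \citet{KST2018}. The elementary relation \eqref{eq:shift} below is the classical link between empirical and quantile processes. The reason for the continuity of the limit is the one noted by \citet{Segers2012}. The reduction to strips and the use of a maximal inequality in one coordinate at a time go back to \citet{Wichura1969} and \citet{BW1971}. The passage to conditional convergence follows the proof of Theorem~2.9.6 in \citet{vdVW1996}.

Section~\ref{sec:construction} defines the estimators. The limit theorems are stated in Section~\ref{sec:main} and their bootstrap versions in Section~\ref{sec:boot}. Appendix~\ref{app:lemmas} proves the lemmas and Appendix~\ref{app:theorems} the theorems. The strong consistency results and the tests of \citet{CDG2026} are not revisited.

\section{Checkerboard Construction and Tail Copulas}\label{sec:construction}

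\subsection{Empirical checkerboard copula}
Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d.\ with continuous margins $F,G$ and copula $C$. With $R_i^X$ and $R_i^Y$ denoting the marginal ranks, the empirical copula is
\[
\hat C_n(u,v)=\frac1n\sum_{i=1}^n\one\{R_i^X\le nu,\ R_i^Y\le nv\}.
\]
For $f:[0,1]^2\to\mathbb R$, let $T_mf$ be the function that agrees with $f$ on the grid $\{0,1/m,\dots,1\}^2$ and is bilinear on each cell. Thus $T_mf(u,v)$ is a convex combination of the values of $f$ at the corners of a cell containing $(u,v)$. On an edge of the unit square only corners on that edge are used. The operator $T_m$ is linear and fixes affine functions. The empirical checkerboard copula is $\hat C_n^{(m)}=T_m\hat C_n$.

\subsection{Checkerboard-based tail copula}
Put $\cS f(u,v)=u+v-1+f(1-u,1-v)$. Functions on $[0,1]^2$ are extended to $[0,\infty]^2$ by replacing any argument larger than $1$ by $1$. For $z=(x,y)$ in $\Rbar=[0,\infty]^2\setminus\{(\infty,\infty)\}$, the tail copulas and their estimators are
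\begin{align*}
\Lambda_L(z)&=\lim_{t\to\infty}t\,C(z/t),
&\hat\Lambda_{L,n}^{(m)}(z)&=\frac nk\,\hat C_n^{(m)}(kz/n),\\
\Lambda_U(z)&=\lim_{t\to\infty}t\,(\cS C)(z/t),
&\hat\Lambda_{U,n}^{(m)}(z)&=\frac nk\,(\cS\hat C_n^{(m)})(kz/n).
\end{align*}
Here $m=m_n$, and, as usual, $k=k_n\to\infty$. By its definition, a tail copula $\Lambda$ is homogeneous of degree one, and is nondecreasing and $1$-Lipschitz in each finite variable. Moreover $0\le\Lambda(x,y)\le x\wedge y$ and $\Lambda(x,\infty)=\Lambda(\infty,x)=x$.

\subsection{The function space}
For $r\in\mathbb N$ let $\|\cdot\|_r$ be the supremum norm on
\[
K_r=[0,r]^2\ \cup\ \bigl([0,r]\times\{\infty\}\bigr)\ \cup\ \bigl(\{\infty\}\times[0,r]\bigr).
\]
We write $B_\infty(\Rbar)$ for the space of functions bounded on every $K_r$, with the metric
\[
d(g,g')=\sum_{r\ge1}2^{-r}\bigl(\|g-g'\|_r\wedge1\bigr);
\]
see also Remark~\ref{rem:space}. A function is called continuous if its restriction to every $K_r$ is continuous. The modulus $\omega_r(g,\varepsilon)$ is the supremum of $|g(z)-g(z')|$ over points $z,z'$ that lie in the same one of the three pieces of $K_r$ and whose finite coordinates differ by at most $\varepsilon$. Weak convergence $\wto$ is understood as in \citet{vdVW1996}, with outer probabilities and expectations where necessary.

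\section{Main Results}\label{sec:main}

\subsection{Results on the checkerboard tail copula process}
Fix a tail $j\in\{L,U\}$, write $\Lambda=\Lambda_j$, and put $C_L=C$ and $C_U=\cS C$. The regularity conditions are the following.
\begin{enumerate}[label=(C.\arabic*)]
\item The partial derivatives $\partial_1\Lambda$ and $\partial_2\Lambda$ exist and are continuous on $(0,\infty)^2$.
\item There is a function $A(t)\to0$ such that, for every $r$,
\[
\sup_{z\in K_r}|t\,C_j(z/t)-\Lambda(z)|=O(A(t)),\qquad t\to\infty.
\]
\end{enumerate}
Define the linear operator
\begin{equation}\label{eq:L}
\cL g(x,y)=g(x,y)-\partial_1\Lambda(x,y)\,g(x,\infty)-\partial_2\Lambda(x,y)\,g(\infty,y).
\end{equation}
As in \citet{BD2013}, $\partial_i\Lambda$ is set to zero, and its term is dropped, when the $i$th coordinate is $0$ or $\infty$.

\begin{theorem}[Weak convergence of the checkerboard tail copula process]\label{thm:tail}
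Assume {\rm(C.1)} and {\rm(C.2)}. Let $k\to\infty$, $k=o(n)$, $\sqrt k\,A(n/k)\to0$ and $n/\sqrt k=o(m)$. Then
\[
\sqrt k\,\bigl(\hat\Lambda_{j,n}^{(m)}-\Lambda\bigr)\ \wto\ \cL\bW
\qquad\text{in }B_\infty(\Rbar),
\]
where $\bW$ is a continuous centered Gaussian process with $\E[\bW(z)\bW(z')]=\Lambda(z\wedge z')$, the minimum being taken coordinatewise.
\end{theorem}

This is Theorem~3.4 of \citet{CDG2026}. Evaluation at $(1,1)$ gives the asymptotic normality of the estimated tail dependence coefficient. The proof is in Section~\ref{pf:tail}. It bounds the distance between the process above and $\cL W_n$, where $W_n$ is the process for known margins, by the moduli of continuity of $W_n$ and $\cL W_n$. Both moduli vanish in the limit because $\bW$ and $\cL\bW$ are continuous. The assumption $\Lambda\not\equiv0$ made by \citet{BD2013} plays no role.

\subsection{Results on the checkerboard copula process}
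With $k=n$, the same argument yields Theorem~3.2 of \citet{CDG2026}. The changes are listed in Section~\ref{pf:copula}.

\begin{theorem}[Weak convergence of the checkerboard copula process]\label{thm:copula}
Suppose that, for $i=1,2$, the derivative $\partial_iC$ exists and is continuous on $\{(u_1,u_2)\in[0,1]^2:0<u_i<1\}$, and set it to zero elsewhere. If $\sqrt n=o(m)$, then $\sqrt n\,(\hat C_n^{(m)}-C)\wto\mathbb G_C$ in $\ell^\infty([0,1]^2)$, where
\[
\mathbb G_C(u,v)=\alpha_C(u,v)-\partial_1C(u,v)\,\alpha_C(u,1)-\partial_2C(u,v)\,\alpha_C(1,v)
\]
and $\alpha_C$ is a continuous centered Gaussian process with covariance $C(z\wedge z')-C(z)C(z')$.
\end{theorem}

\section{Bootstrap approximation}\label{sec:boot}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ positive random variables, independent of the data, with mean $\mu$ and variance $\tau^2>0$. They are assumed sub-exponential, that is, $\E e^{t\xi_1}<\infty$ for some $t>0$. Let $H_n^\xi$ be the distribution function with mass $\xi_i/\sum_{l\le n}\xi_l$ at $(X_i,Y_i)$, and let $F_n^\xi,G_n^\xi$ be its margins. Put
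\[
\hat C_n^{\xi,\xi}(u,v)=H_n^\xi\bigl((F_n^\xi)^-(u),(G_n^\xi)^-(v)\bigr),
\qquad
\hat C_n^{(m),\xi,\xi}=T_m\hat C_n^{\xi,\xi},
\]
where $F^-(u)=\inf\{x:F(x)\ge u\}$ for $u>0$ and $F^-(0)=\sup\{x:F(x)=0\}$. Define $\hat\Lambda_{j,n}^{(m),\xi,\xi}$ in the same way as $\hat\Lambda_{j,n}^{(m)}$, with $\hat C_n^{(m),\xi,\xi}$ in place of $\hat C_n^{(m)}$.

Let $BL_1$ be the set of $1$-Lipschitz functionals bounded by $1$, and let $\E_\xi$ denote expectation over the multipliers given the data. We write $Z_n\cwto Z$ if
\[
\sup_{h\in BL_1}\bigl|\E_\xi h(Z_n)-\E h(Z)\bigr|\xrightarrow{\Prob}0 .
\]
The customary additional requirement of asymptotic measurability is automatic in the next two theorems, because the bootstrap processes have continuous paths and are therefore Borel measurable.

\begin{theorem}[Bootstrap validity for the checkerboard tail copula]\label{thm:tailboot}
Under the assumptions of Theorem~\ref{thm:tail}, if also $(\log n)^2=o(k)$, then
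\[
\frac\mu\tau\sqrt k\,\bigl(\hat\Lambda_{j,n}^{(m),\xi,\xi}-\hat\Lambda_{j,n}^{(m)}\bigr)\ \cwto\ \cL\bW
\qquad\text{in }B_\infty(\Rbar).
\]
\end{theorem}

\begin{theorem}[Bootstrap validity for the checkerboard copula]\label{thm:copulaboot}
Under the assumptions of Theorem~\ref{thm:copula},
\[
\frac\mu\tau\sqrt n\,\bigl(\hat C_n^{(m),\xi,\xi}-\hat C_n^{(m)}\bigr)\ \cwto\ \mathbb G_C
\qquad\text{in }\ell^\infty([0,1]^2).
\]
\end{theorem}

These are Theorems~4.2 and~4.1 of \citet{CDG2026}, and they are proved in Sections~\ref{pf:tailboot} and~\ref{pf:copula}. The deterministic inequality holds for arbitrary weights. We apply it once with equal weights and once with the multipliers, and subtract.

\appendix

\section{Proofs of Requisite Lemmas}\label{app:lemmas}

The estimators depend on the data only through the ranks. We may therefore replace $(X_i,Y_i)$ by $(U_i,V_i)=(F(X_i),G(Y_i))$. After discarding a null set, these points lie in $(0,1)^2$ and have no ties.

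Besides Lyapunov's central limit theorem in finite dimensions, we use three general facts. The numbers refer to \citet{vdVW1996}.
\begin{enumerate}[label=(F.\arabic*)]
\item \emph{Symmetrization} (Lemma~2.3.1). For i.i.d.\ $\zeta_i$, independent uniform signs $\sigma_i$, and $\phi$ ranging over a class of integrable functions,
\[
\E\sup_\phi\Bigl|\sum_i\{\phi(\zeta_i)-\E\phi(\zeta_i)\}\Bigr|^4\le16\,\E\sup_\phi\Bigl|\sum_i\sigma_i\phi(\zeta_i)\Bigr|^4 .
\]
\item \emph{L\'evy's inequality} (Proposition~A.1.2). The partial sums $S_1,\dots,S_N$ of independent symmetric random vectors in a finite-dimensional normed space satisfy $\Prob(\max_l\|S_l\|>t)\le2\Prob(\|S_N\|>t)$. Hence $\E\max_l\|S_l\|^4\le2\E\|S_N\|^4$.
\item \emph{Criterion for weak convergence} (Theorems~1.5.4, 1.5.7 and~1.6.1, Addendum~1.5.8). Processes $Z_n$ converge weakly in $B_\infty(\Rbar)$ to a continuous limit if and only if their finite-dimensional laws converge and, for all $r$ and $t>0$,
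\[
\lim_{\varepsilon\downarrow0}\limsup_{n}\Prob\bigl(\omega_r(Z_n,\varepsilon)>t\bigr)=0 .
\]
In that case $\omega_r(Z_n,\rho_n)=o_P(1)$ whenever $\rho_n=o_P(1)$. The same holds in $\ell^\infty([0,1]^2)$.
\end{enumerate}

Given positive weights $p_1,\dots,p_n$ with sum $1$, put
\[
D(a,b)=\sum_{i=1}^np_i\one\{U_i\le a,\ V_i\le b\},\qquad\Delta=\max_ip_i .
\]
The only property of an estimator $f$ that we need is the following: for every $(u,v)\in[0,1]^2$ there is $(a,b)\in[0,1]^2$ with
\begin{equation}\label{eq:rect}
|D(a,1)-u|\le\Delta,\qquad|D(1,b)-v|\le\Delta,\qquad|f(u,v)-D(a,b)|\le2\Delta .
\end{equation}

\begin{lemma}\label{lem:rect}
Property \eqref{eq:rect} holds for $f=\hat C_n$ with $p_i=1/n$, and for $f=\hat C_n^{\xi,\xi}$ with $p_i=\xi_i/\sum_l\xi_l$. In both cases it holds for $\cS f$, with the same weights and the sample $(1-U_i,1-V_i)$.
\end{lemma}

\begin{proof}
By definition $f(u,v)=D(a,b)$. In the first case $a$ and $b$ are the order statistics of ranks $\lfloor nu\rfloor$ and $\lfloor nv\rfloor$, read as $0$ for rank $0$. In the second case they are the generalized inverses. The margins of $D$ jump by at most $\Delta$, which gives \eqref{eq:rect}.

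For $\cS f(u,v)$, take the pair $(a,b)$ belonging to $(1-u,1-v)$. The index sets $\{i:U_i>a\}$ and $\{i:V_i>b\}$ can be written as $\{i:1-U_i\le a'\}$ and $\{i:1-V_i\le b'\}$ with $a',b'\in[0,1]$. Their weights $u'$ and $v'$ are within $\Delta$ of $u$ and $v$. Their intersection has weight $u'+v'-1+D(a,b)$, which is within $2\Delta$ of $\cS f(u,v)$.
\end{proof}

The reflected sample has copula $\cS C$, and $\cS T_m=T_m\cS$ because the grid is symmetric and $T_m$ fixes affine functions. An argument for the lower tail that uses only \eqref{eq:rect} therefore covers the upper tail too. From now on $j=L$.

\begin{lemma}\label{lem:L}
Under {\rm(C.1)}, $\|\cL g\|_r\le3\|g\|_r$. If $g$ is continuous and vanishes whenever a coordinate is zero, then $\cL g$ is continuous.
\end{lemma}

\begin{proof}
The bound follows from $0\le\partial_i\Lambda\le1$. The function $\cL g$ is continuous on $(0,\infty)^2$ and is zero when a coordinate is infinite. Euler's identity gives $x\,\partial_1\Lambda\le\Lambda\le y$. Hence, for $x>0$,
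\[
|\partial_1\Lambda(x,y)\,g(x,\infty)|\le\min(1,y/x)\,|g(x,\infty)| ,
\]
which tends to zero at every point of either axis. The last term of \eqref{eq:L} is symmetric.
\end{proof}

\begin{lemma}[Deterministic linearization]\label{lem:path}
Assume {\rm(C.1)} and let $f$ satisfy \eqref{eq:rect}. Put
\begin{gather*}
\hat\Lambda(z)=\frac nk\,(T_mf)(kz/n),\qquad
\tilde\Lambda(z)=\frac nk\,D(kz/n),\qquad
W_n=\sqrt k\,(\tilde\Lambda-\Lambda),\\
\delta=\frac nk\Bigl(\frac1m+\Delta\Bigr),\qquad
\rho=\delta+\|\tilde\Lambda-\Lambda\|_{r+1}.
\end{gather*}
If $kr\le n$ and $\rho<1$, then
\begin{equation}\label{eq:path}
\bigl\|\sqrt k\,(\hat\Lambda-\Lambda)-\cL W_n\bigr\|_r
\le3\,\omega_{r+1}(W_n,\rho)+\omega_{r+1}(\cL W_n,\rho)+4\sqrt k\,\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $z=(x,y)\in[0,r]^2$, and apply \eqref{eq:rect} at the corners of a cell containing $kz/n$. It shows that $\hat\Lambda(z)$ is within $2\delta$ of a convex combination of values $\tilde\Lambda(s)$, at points $s=(s_1,s_2)\in[0,\infty)^2$ satisfying
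\begin{equation}\label{eq:margins}
|\tilde\Lambda(s_1,\infty)-x|\le\delta,\qquad|\tilde\Lambda(\infty,s_2)-y|\le\delta .
\end{equation}
Fix such an $s$. Since $\rho<1$, we have $\tilde\Lambda(r+1,\infty)>r+\delta\ge\tilde\Lambda(s_1,\infty)$. Thus $s_1<r+1$, and \eqref{eq:margins} gives $|s_1-x|\le\rho$. The same holds in the second coordinate. We can rewrite \eqref{eq:margins} as
\begin{equation}\label{eq:shift}
\sqrt k\,(s-z)=-\bigl(W_n(s_1,\infty),\,W_n(\infty,s_2)\bigr)+(e_1,e_2),\qquad|e_i|\le\sqrt k\,\delta .
\end{equation}

There is a point $\theta$ on the segment from $z$ to $s$ with $\Lambda(s)-\Lambda(z)=\nabla\Lambda(\theta)\cdot(s-z)$. Indeed, either the segment lies in an axis and both sides vanish, or its relative interior lies in $(0,\infty)^2$ and the mean value theorem applies. By \eqref{eq:shift},
\[
\sqrt k\,\{\tilde\Lambda(s)-\Lambda(z)\}
=W_n(s)-\partial_1\Lambda(\theta)\,W_n(s_1,\infty)-\partial_2\Lambda(\theta)\,W_n(\infty,s_2)+e,
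\]
where $|e|\le2\sqrt k\,\delta$. Replacing $s$ by $\theta$ turns the first three terms on the right into $\cL W_n(\theta)$, at a cost of at most $3\omega_{r+1}(W_n,\rho)$. Replacing $\cL W_n(\theta)$ by $\cL W_n(z)$ costs at most $\omega_{r+1}(\cL W_n,\rho)$. Averaging over $s$ proves the bound at $z$.

It remains to consider $z=(x,\infty)$, the case $(\infty,y)$ being symmetric. For $v=1$ in \eqref{eq:rect} we have $0\le D(a,1)-D(a,b)\le1-D(1,b)\le\Delta$, so $|f(u,1)-u|\le4\Delta$. Hence $|\hat\Lambda(z)-x|\le4\delta$, while $\cL W_n(z)=0$.
\end{proof}

Now let $\eta_1,\eta_2,\dots$ be i.i.d.\ copies of a variable $\eta$ with $\E\eta^4<\infty$, independent of the data. The constant $\eta=1$ is allowed. Put
\[
I_i(x,y)=\one\{U_i\le kx/n,\ V_i\le ky/n\},\qquad
B_n^\eta(z)=\frac1{\sqrt k}\sum_{i=1}^n\bigl\{\eta_iI_i(z)-\E[\eta_iI_i(z)]\bigr\}.
\]

\begin{lemma}[Known margins]\label{lem:clt}
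Suppose that $\Lambda$ exists, $k\to\infty$ and $k=o(n)$.
\begin{enumerate}[label={\rm(\alph*)}]
\item The process $\bW$ has a continuous version, and $B_n^\eta\wto(\E\eta^2)^{1/2}\,\bW$.
\item If $\eta_i=(\xi_i-\mu)/\tau$, then $B_n^\eta\cwto\bW$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The covariance of $B_n^\eta$ at $z,z'$ is
\begin{equation}\label{eq:cov}
\frac nk\Bigl\{\E\eta^2\,C\bigl(k(z\wedge z')/n\bigr)-(\E\eta)^2\,C(kz/n)\,C(kz'/n)\Bigr\},
\end{equation}
which tends to $\E\eta^2\,\Lambda(z\wedge z')$. At each $z$, the fourth moments of the $n$ summands add up to $O(1/k)$. Lyapunov's theorem gives convergence of the finite-dimensional laws.

For tightness consider the strip $J=[a,a+\varepsilon]\times[0,\infty]$, and put
\begin{align*}
M&=\sup_{(x,y)\in J}|B_n^\eta(x,y)-B_n^\eta(a,y)|,\\
Z(x,y)&=\frac1{\sqrt k}\sum_{i=1}^n\sigma_i\eta_i\{I_i(x,y)-I_i(a,y)\}.
\end{align*}
Condition on everything except the signs $\sigma_i$. When the observations are ordered by $U_i$, the functions $Z(x,\cdot)$ are partial sums of independent symmetric step functions, to which we give the supremum norm. When they are ordered by $V_i$, the numbers $Z(a+\varepsilon,y)$ are partial sums of independent symmetric scalars. So (F.1) and two applications of (F.2) give
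\begin{equation}\label{eq:strip}
\begin{aligned}
\E M^4&\le16\,\E\sup_J Z^4\le32\,\E\sup_yZ(a+\varepsilon,y)^4\\
&\le64\,\E Z(a+\varepsilon,\infty)^4\le64\,\E\eta^4\,(\varepsilon/k+3\varepsilon^2).
\end{aligned}
\end{equation}
The last step expands the fourth power and uses $\Prob(a<nU_i/k\le a+\varepsilon)\le k\varepsilon/n$.

Let $1/\varepsilon$ be an integer. Take the $r/\varepsilon$ strips with $a=0,\varepsilon,\dots,r-\varepsilon$, together with their horizontal analogues. Within $K_r$, moving one coordinate by at most $\varepsilon$ involves at most two adjacent strips, and so changes $B_n^\eta$ by at most three times the largest $M$. Thus $\omega_r(B_n^\eta,\varepsilon)\le6\max M$. Summing \eqref{eq:strip} over the $2r/\varepsilon$ strips yields
\begin{equation}\label{eq:modulus}
\E\,\omega_r(B_n^\eta,\varepsilon)^4\le c\,r\,\E\eta^4\,(\varepsilon+1/k)
\end{equation}
with an absolute constant $c$. Now (F.3) proves (a).

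(b) Here $\E\eta=0$ and $\E\eta^2=1$. Given the data, $B_n^\eta$ is a sum of independent centered terms with covariance $k^{-1}\sum_iI_i(z\wedge z')$. This tends in probability to $\Lambda(z\wedge z')$ by Chebyshev's inequality. The conditional fourth moments of the summands add up to $O_P(1/k)$. Lyapunov's theorem, applied along almost surely convergent subsequences, shows that the conditional finite-dimensional laws converge in probability, in the bounded Lipschitz metric, to those of $\bW$.

Define $\pi g$ on $K_r$ by rounding the finite arguments of $g$ down to multiples of $\varepsilon$, and let $\pi g=0$ elsewhere. Then $\pi g$ depends on finitely many values of $g$, and $d(g,\pi g)\le\omega_r(g,\varepsilon)+2^{-r}$. Therefore
\begin{align*}
\sup_{h\in BL_1}|\E_\xi h(B_n^\eta)-\E h(\bW)|
&\le\sup_{h\in BL_1}|\E_\xi h(\pi B_n^\eta)-\E h(\pi\bW)|\\
&\quad+\E_\xi\,\omega_r(B_n^\eta,\varepsilon)+\E[\omega_r(\bW,\varepsilon)\wedge1]+2^{1-r}.
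\end{align*}
The first term on the right is $o_P(1)$. The second is controlled in mean by \eqref{eq:modulus}, and the third by the continuity of $\bW$. Let $n\to\infty$, then $\varepsilon\to0$, then $r\to\infty$.
\end{proof}

\section{Proofs of Main Theorems}\label{app:theorems}

For processes, $o_P(1)$ refers to every norm $\|\cdot\|_r$. The bias
\[
b_n(z)=\sqrt k\,\Bigl\{\frac nk\,C(kz/n)-\Lambda(z)\Bigr\}
\]
satisfies $\|b_n\|_r=O(\sqrt k\,A(n/k))=o(1)$ by (C.2).

\subsection{Proof of Theorem \ref{thm:tail}}\label{pf:tail}
Apply Lemma~\ref{lem:path} with $f=\hat C_n$ and $p_i=1/n$, so that $W_n=B_n^1+b_n$. By Lemmas~\ref{lem:clt}(a) and~\ref{lem:L}, both $W_n$ and $\cL W_n$ converge weakly to continuous limits. Also
\[
\sqrt k\,\delta=\frac n{m\sqrt k}+\frac1{\sqrt k}\to0,
\qquad
\rho=\delta+\frac{\|W_n\|_{r+1}}{\sqrt k}=o_P(1).
\]
By (F.3), the right side of \eqref{eq:path} is $o_P(1)$. Hence
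\begin{equation}\label{eq:lin}
\sqrt k\,\bigl(\hat\Lambda_{L,n}^{(m)}-\Lambda\bigr)=\cL B_n^1+o_P(1),
\end{equation}
and $\cL B_n^1\wto\cL\bW$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:tailboot}}\label{pf:tailboot}
Let $w_i=\xi_i/\mu$ and $\bar w=n^{-1}\sum_iw_i=1+O_P(n^{-1/2})$. Apply Lemma~\ref{lem:path} with $f=\hat C_n^{\xi,\xi}$ and $p_i=w_i/(n\bar w)$. Now
\begin{equation}\label{eq:Wboot}
W_n=\frac{B_n^w+b_n-\sqrt k\,(\bar w-1)\Lambda}{\bar w},
\qquad
\sqrt k\,\delta=\frac n{m\sqrt k}+\frac{\max_iw_i}{\bar w\sqrt k}.
\end{equation}
Since $k=o(n)$, we have $W_n=B_n^w+o_P(1)$. A union bound gives $\max_iw_i=O_P(\log n)$, so $\sqrt k\,\delta=o_P(1)$. The argument of Section~\ref{pf:tail} therefore gives
\[
\sqrt k\,\bigl(\hat\Lambda_{L,n}^{(m),\xi,\xi}-\Lambda\bigr)=\cL B_n^w+o_P(1).
\]
Subtract \eqref{eq:lin} and multiply by $\mu/\tau$. With $\eta_i=(\xi_i-\mu)/\tau$, we obtain
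\[
\frac\mu\tau\sqrt k\,\bigl(\hat\Lambda_{L,n}^{(m),\xi,\xi}-\hat\Lambda_{L,n}^{(m)}\bigr)=\cL B_n^\eta+R_n,\qquad R_n=o_P(1).
\]
The operator $\cL$ is $3$-Lipschitz for $d$, so Lemma~\ref{lem:clt}(b) gives $\cL B_n^\eta\cwto\cL\bW$. Adding $R_n$ changes the conditional expectation of any $h\in BL_1$ by at most $\E_\xi\,d(R_n,0)$. This tends to zero in mean because $d\le1$. \hfill$\square$

\subsection{Proofs of Theorems \ref{thm:copula} and \ref{thm:copulaboot}}\label{pf:copula}
Take $k=n$, and replace $\Lambda$ by $C$, every $K_r$ by $[0,1]^2$, and the argument $\infty$ by $1$. Then $b_n=0$. Lemma~\ref{lem:rect} is unchanged, and the other lemmas read as follows.

In Lemma~\ref{lem:L}, assume also that $g(1,1)=0$. Then $\cL g$ is continuous, because the bounded function $\partial_1C$ can be discontinuous only where $u\in\{0,1\}$, and there $g(u,1)=0$. The same applies to $\partial_2C$.

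In Lemma~\ref{lem:path}, the point $s$ lies in $[0,1]^2$ automatically, and the last paragraph of the proof is not needed. The mean value theorem still applies. Either the relative interior of the segment lies in $(0,1)^2$, or the segment lies in an edge, along which $C$ is linear and only one coordinate varies.

In Lemma~\ref{lem:clt}, the condition $k=o(n)$ was used only to identify the limiting covariances. By \eqref{eq:cov}, these are now $\E\eta^2\,C(z\wedge z')-(\E\eta)^2C(z)C(z')$ in (a), and $C(z\wedge z')$ in (b).

In particular $B_n^1\wto\alpha_C$, and Section~\ref{pf:tail} proves Theorem~\ref{thm:copula}.

For the bootstrap put $Qg=g-g(1,1)\,C$. Since $\sqrt n\,(\bar w-1)=B_n^w(1,1)$, formula \eqref{eq:Wboot} gives $W_n=QB_n^w+o_P(1)$. The weak limit of this process is continuous and vanishes on the axes and at $(1,1)$. Also $QB_n^1=B_n^1$. Section~\ref{pf:tailboot} thus shows that the bootstrap process equals $\cL QB_n^\eta+o_P(1)$. The bounded linear map $Q$ turns a centered Gaussian process with covariance $C(z\wedge z')$ into one with covariance $C(z\wedge z')-C(z)C(z')$. The conditional limit is therefore $\cL\alpha_C=\mathbb G_C$. \hfill$\square$

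\begin{remark}\label{rem:space}
The definition of $B_\infty(\Rbar)$ in \citet{CDG2026} differs from ours in two ways, and neither affects the theorems. First, their metric is built from a finer sequence of sets, in which $K_r$ has index $3r$. It is at most $2d$, so our conclusions imply theirs. Second, they require boundedness on all compact sets, that is, on each $[0,r]\times[0,\infty]$ and its transpose. The estimators and $\Lambda$ have this property. So does $\bW$, almost surely, by \eqref{eq:strip} with $a=0$ and $\varepsilon=r$, on passing to the limit over finite sets of points. So does $\cL\bW$, because $\bW(\infty,\cdot)$ is a Brownian motion and $\partial_2\Lambda(x,y)\le\min(1,r/y)$ for $x\le r$, and symmetrically in the other coordinate. Both modes of convergence are preserved on passing to a subspace that contains the processes and their limit.
\end{remark}

\begin{thebibliography}{99}

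\bibitem[Bickel and Wichura(1971)]{BW1971}
P.~J. Bickel and M.~J. Wichura, \emph{Convergence criteria for multiparameter stochastic processes and some applications}, Ann. Math. Statist. \textbf{42} (1971), 1656--1670.

\bibitem[B\"ucher et~al.(2026)]{BCEV2026}
A.~B\"ucher, Y.~Choi, K.~Effertz and S.~Volgushev, \emph{Empirical tail dependence functions in high dimensions: uniform linearizations and inference}, arXiv:2604.00585 (2026).

\bibitem[B\"ucher and Dette(2013)]{BD2013}
A.~B\"ucher and H.~Dette, \emph{Multiplier bootstrap of tail copulas with applications}, Bernoulli \textbf{19} (2013), 1655--1687.

\bibitem[Choudhury et~al.(2026)]{CDG2026}
M.~Choudhury, D.~Das and S.~Ghosh, \emph{Asymptotic theory of tail dependence and bootstrap for checkerboard copulas}, arXiv:2601.10252 (2026).

\bibitem[Einmahl et~al.(2012)]{EKS2012}
J.~H.~J. Einmahl, A.~Krajina and J.~Segers, \emph{An M-estimator for tail dependence in arbitrary dimensions}, Ann. Statist. \textbf{40} (2012), 1764--1793.

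\bibitem[Huang(1992)]{Huang1992}
X.~Huang, \emph{Statistics of bivariate extreme values}, Ph.D. thesis, Erasmus University Rotterdam, 1992.

\bibitem[Kiriliouk et~al.(2018)]{KST2018}
A.~Kiriliouk, J.~Segers and L.~Tafakori, \emph{An estimator of the stable tail dependence function based on the empirical beta copula}, Extremes \textbf{21} (2018), 581--600.

\bibitem[Schmidt and Stadtm\"uller(2006)]{SS2006}
R.~Schmidt and U.~Stadtm\"uller, \emph{Non-parametric estimation of tail dependence}, Scand. J. Statist. \textbf{33} (2006), 307--335.

\bibitem[Segers(2012)]{Segers2012}
J.~Segers, \emph{Asymptotics of empirical copula processes under non-restrictive smoothness assumptions}, Bernoulli \textbf{18} (2012), 764--782.

\bibitem[Sklar(1959)]{Sklar1959}
A.~Sklar, \emph{Fonctions de r\'epartition \`a $n$ dimensions et leurs marges}, Publ. Inst. Statist. Univ. Paris \textbf{8} (1959), 229--231.

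\bibitem[van~der Vaart and Wellner(1996)]{vdVW1996}
A.~W. van~der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, New York, 1996.

\bibitem[Vervaat(1972)]{Vervaat1972}
W.~Vervaat, \emph{Functional central limit theorems for processes with positive drift and their inverses}, Z. Wahrscheinlichkeitstheorie verw. Gebiete \textbf{23} (1972), 245--253.

\bibitem[Wichura(1969)]{Wichura1969}
M.~J. Wichura, \emph{Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters}, Ann. Math. Statist. \textbf{40} (1969), 681--687.

\end{thebibliography}

\end{document}
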